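# The Price of Varying Scale in Manifold-Adaptive Dimension Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor dimension estimators rely on the mass of a small ball being close to a power of its radius. Suppose that this holds around every point $x$ of a manifold up to a radius $\rho(x)$, and that the ball of this radius has mass at least $p$. The analysis of Farahmand, Szepesvári and Audibert then calls for a sample of order $1/p$. We determine how far this can be lowered as $p\to0$, for bounded intrinsic dimension, constant confidence, and compact manifolds that need not be connected. When $\rho$ is unrestricted, the minimax sample size is $\Theta(1/(p\ln(1/p)))$, so exactly one logarithmic factor can be saved. When $\rho$ takes its values in a known list of fixed length $H$, it is $\Theta\big(p^{-H/(H+1)}(\ln(1/p))^{-(H-1)/(H+1)}\big)$. Thus a second length scale already rules out the square-root rate of pair counting. The upper bounds do not depend on the ambient dimension. The lower bounds hold even for telling curves from surfaces in $\mathbb R^3$, without noise or outliers.

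## 1. Introduction

Many learning methods escape the curse of dimensionality when the data lie on a manifold of low dimension $d$, and some of them need $d$ as an input. The usual way to find it is to measure how fast the mass of a ball grows with its radius. This measurement can be trusted only for small balls, since a large ball also reflects how different parts of the manifold are arranged.

One can keep the balls small by fixing their radius, as Grassberger and Procaccia (1983) did, or by fixing the number $k$ of data points inside them, as Levina and Bickel (2005) did. Farahmand et al. (2007) gave finite-sample guarantees for a method of the second kind and showed that they do not involve the ambient dimension. Although they assume global regularity constants, their argument treats one center at a time. It needs the $k$th neighbor of that center to lie well within the range where the power law is accurate. If this range carries mass $p$, the resulting sample size is of order $1/p$ for fixed $d$.

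With far fewer samples, a typical point may have no neighbor in this range. A few points still do, and the pair count of Eckmann and Ruelle (1992) suggests that $p^{-1/2}$ samples could be enough. However, if the range varies over the manifold, a short distance no longer certifies that a pair is informative.

In this paper we find the exact cost of this ambiguity. With one, two or three known length scales the exponent of $1/p$ is $1/2$, $2/3$ or $3/4$, and so on. With no restriction on the scales the answer is $1/(p\ln(1/p))$. In every case our bounds match up to constant factors. The one-scale rate is the familiar birthday count, and our contribution is the rest of the hierarchy and its limit.

The closest minimax study is that of Kim et al. (2019), who bound the decay of the error probability in $n$ when the geometric constants are fixed. Block et al. (2022) give sufficient sample sizes in terms of the volume and a global reach. Ratios of neighbor distances were studied further by Facco et al. (2017) and Ong et al. (2026), and Di Noia et al. (2024) choose neighborhoods locally. We know of no earlier result that determines the cost of a varying scale.

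Our basic statistic counts points in two concentric balls, as in Macocco et al. (2022). Signed combinations of local estimates were used by Okuno and Shimodaira (2020) and Dutta et al. (2026) to cancel terms of a smooth bias expansion. No such expansion is available here. Our weights follow instead the approach to unseen species of Good and Toulmin (1956) and Orlitsky et al. (2016). From work on support size (Valiant and Valiant, 2011; Wu and Yang, 2019) we take Poissonization, moment matching and the use of Chebyshev polynomials. The new ingredient of the lower bound is a recursion. It is needed because any mass added to match the moments must itself be a regular manifold of the correct dimension.

## 2. Algorithm

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mu$ on a $d$-dimensional manifold $M\subset\mathbb R^D$. For the closed Euclidean ball $B(x,r)$ write
$$\lambda(x,r)=\mu(B(x,r))=\eta(x,r)\,r^d .$$
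For $\ell\ge1$ put $\theta_\ell=2^{-1/(\ell+1/2)}$. If $\eta(x,\cdot)$ is nearly constant, the ratio $\lambda(x,\theta_\ell r)/\lambda(x,r)$ is below $1/2$ for $\ell<d$ and above $1/2$ for $\ell=d$. Our two algorithms compute a weighted estimate $V(\theta)$ of this ratio minus $1/2$, and return the least $\ell$ with $V(\theta_\ell)>0$. Whenever a step is undefined, the output is arbitrary.

Let $s=\lfloor n/3\rfloor$ and call $X_1,\dots,X_s$ the *centers*. Take a Poisson$(s)$ number of the remaining points as *probes*. Let $h_i$ be half the distance from $X_i$ to the nearest other center. The open balls of radius $h_i$ around the centers are disjoint.

The weights come from the generalized Laguerre polynomial
$$\mathcal L_m^{(3)}(w)=\sum_{j=0}^m\binom{m+3}{j+3}\frac{(-w)^j}{j!}.$$
For $\alpha\in\{0,1\}$ define a probability density on $(0,\infty)$, with normalizing constant $Z_\alpha$, and coefficients $c_j^{\alpha,m}$ by
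$$\kappa_{\alpha,m}(w)=\frac{w^\alpha e^{-w}\mathcal L_m^{(3)}(w)^2}{Z_\alpha}=\sum_{j=\alpha}^{2m+\alpha}c_j^{\alpha,m}\,\frac{e^{-w}w^j}{j!}.\tag{1}$$
Coefficients outside this range of $j$ are zero.

**Algorithm A (no prior knowledge).** Let $m=\lfloor(\ln n)/10\rfloor$. Let $r_{i,1}\le r_{i,2}\le\cdots$ be those distances from $X_i$ to the probes that are less than $h_i$. If $r_{i,j+1}$ exists, put
$$Y_{i,j}(\theta)=\frac1j\,\#\{k\le j:\ r_{i,k}\le\theta\, r_{i,j+1}\}-\frac12,$$
and otherwise put $Y_{i,j}(\theta)=0$. Use
$$V(\theta)=\sum_{i=1}^s\sum_{j\ge1}c_j^{1,m}\,Y_{i,j}(\theta).$$
Each $Y_{i,j}$ looks at a ball of mass about $(j+1)/s$. In expectation, the signed combination looks at a ball of mass about $1/(sm)$, which is smaller than the one that reaches the nearest neighbor.

**Algorithm B (known scales).** The inputs are $p$, radii $\rho_1>\dots>\rho_H$, and a large constant $A$. Put
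$$m_g=\Big\lfloor\frac{\ln(1/p)}{20(H+1)}\Big\rfloor\ \ (g<H),\qquad m_H=0,\qquad \nu_g=sp\,(m_g+1).$$
Define thresholds by $T_H=A$ and $T_{g-1}=AT_g/\nu_g$. Let $N_{i,g}$ be the number of probes at distance less than $h_i\wedge\rho_g$ from $X_i$. Let $\Phi_{i,g}(\theta)$ be the fraction of them within distance $\theta(h_i\wedge\rho_g)$, taken as $1/2$ if there are none. Set
$$W_{i,g}=\sum_{j<N_{i,g}}c_j^{0,m_g},\qquad U_g=\sum_iW_{i,g},\qquad V_g(\theta)=\sum_iW_{i,g}\big(\Phi_{i,g}(\theta)-\tfrac12\big).$$
Use $V=V_g$ for the largest $g\in\{1,\dots,H\}$ with $U_g\ge T_g$. The thresholds ensure that the evidence at the chosen scale outweighs all centers that are regular only at finer scales.

## 3. Main Results

Fix an integer $\bar d\ge2$ and a number $b\in(0,1/4]$. Throughout, $M$ is a compact smooth submanifold without boundary, of dimension $1\le d\le\bar d$ and not necessarily connected. The distribution $\mu$ has a smooth positive density on $M$.

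**Assumption 1.** *There is a Borel function $\rho:M\to(0,\infty)$ such that for every $x\in M$:*

1. *$\lambda(x,\rho(x))\ge p$.*
2. *On $(0,\rho(x)]$ the function $\eta(x,\cdot)$ is differentiable and $|\partial_r\eta(x,r)|\le\frac{b}{\rho(x)}\,\eta(x,r)$.*

This is the slow-variation condition of Farahmand et al. (2007), with constants that may depend on the point. Their global constants $r_0,B',\eta_{\min}$ give the constant function $\rho=(r_0/2)\wedge(b/B')$, with $p=e^{-b}\eta_{\min}\rho^d$.

Let $n^*(p,\infty)$ be the least $n$ for which some estimator returns $d$ with probability at least $2/3$ under every $\mu$ that satisfies Assumption 1. For finite $H$, let $n^*(p,H)$ be the least $n$ such that, for every list $\rho_1>\dots>\rho_H$, some estimator does so whenever $\rho$ takes its values in the list. The estimator may know $p$ and the list, but it is not told which value belongs to which point.

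**Theorem 1.** *Let $H\in\{1,2,\dots,\infty\}$, let $L=\ln(1/p)$, and put*
$$f_H(p)=\frac{(pL^2)^{1/(H+1)}}{pL},\qquad f_\infty(p)=\frac1{pL}.$$
*There are $c,C,p_0>0$, depending only on $\bar d$, $b$ and $H$, such that for all $D>\bar d$ and $p<p_0$,*
$$c\,f_H(p)\le n^*(p,H)\le C\,f_H(p).$$
*The lower bound holds even if $d$ is known to be one of any two given distinct values $d_0,d_1\le\bar d$. The upper bound is attained by Algorithm A for $H=\infty$ and by Algorithm B for finite $H$.*

The first cases and the limit are as follows.

| Scales | $1$ | $2$ | $3$ | unrestricted |
|---|---|---|---|---|
| Order of $n^*$ | $p^{-1/2}$ | $p^{-2/3}L^{-1/3}$ | $p^{-3/4}L^{-1/2}$ | $p^{-1}L^{-1}$ |

The first column is the case of known global constants. The last column is the setting for which fixing the number of neighbors is designed. There the order $1/p$ can be improved by a logarithm, and by no more. The lower bound covers all estimators, including those that use angles or local principal components. Since $d_0$ and $d_1$ are arbitrary, a crude approximation of $d$ needs the same order of samples as its exact value.

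Taking $\bar d=2$ and $D=3$ gives a concrete case.

**Corollary 2.** *Under Assumption 1 with unrestricted $\rho$, deciding with success probability $2/3$ whether a sample in $\mathbb R^3$ comes from a finite disjoint union of closed curves or of closed surfaces takes $\Theta(1/(p\ln(1/p)))$ points as $p\to0$.*

## 4. Proofs

We derive Theorem 1 from five lemmas, whose proofs are in the appendix.

### 4.1. The lower bound

A tiny sphere that receives one sample point does not reveal its dimension. Tiny $d_1$-spheres placed along a $d_0$-sphere can therefore imitate that sphere. The imitation fails when a tiny sphere receives two points. We repair this failure with a second imitation at a finer scale, and continue. Each repair multiplies our bound on the discrepancy by a factor of order $npL$.

**Random spheres.** We first perturb the spheres, so that lying exactly on one cannot be detected. Let $\Pi(x)=\sum_\alpha\xi_\alpha x^\alpha/\alpha!$, where $\alpha$ ranges over multi-indices and the $\xi_\alpha$ are independent and uniform on $[-\delta,\delta]^D$. Take $\delta>0$ so small that $\Pi$ and its first two derivatives always have norm at most $1/10$ on the unit ball.

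For $i\in\{0,1\}$, let $\sigma_i$ be the image under $\mathrm{id}+\Pi$ of the uniform distribution on a unit $d_i$-sphere centered at the origin. Let $Q_{i,k}=\mathbb E[\sigma_i^{\otimes k}]$.

**Lemma 1.** *Each $Q_{i,k}$ has a Lebesgue density on $(\mathbb R^D)^k$. There are $a_*,\rho_*\in(0,1)$, depending only on $\bar d$ and $b$, such that every realization of $\sigma_i$ satisfies Assumption 1 with $p=a_*$ and $\rho\equiv\rho_*$.*

**Trees.** A nonempty *tree* is either a leaf, or a node of color $0$ or $1$ with a finite nonempty ordered list of nonempty subtrees. All trees are finite, and $\varnothing$ denotes the empty tree. The *join* $\langle\tau_1,\dots,\tau_k\rangle_j$ deletes its empty arguments and puts the others under a new node of color $j$. It equals $\varnothing$ if no argument remains.

Fix $\varepsilon\in(0,1/2)$. Under *hypothesis $i$*, a tree generates a random measure by the following rules, with independent randomness at all vertices.

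- A leaf generates a copy of $\sigma_i$.
- A node of color $j$ with $k$ children draws $(x_1,\dots,x_k)\sim Q_{j,k}$. It maps the measure of child $l$ by $y\mapsto x_l+\varepsilon y$ and adds the results.

Every leaf has mass one, and the support lies in $B(0,3)$. The hypothesis sets the true dimension, while the colors only affect the arrangement of the pieces.

**Records.** Draw an independent Poisson$(\nu)$ number of points from each leaf. We summarize the outcome by a *record*, which is $\varnothing$ (no point), $\bullet$ (one point), or a colored ordered tree whose leaves are $\bullet$'s. Records are joined like trees, with one exception: if a single $\bullet$ is all that remains after deleting the empty arguments, the join is $\bullet$.

Under hypothesis $i$, a leaf with $k$ points has record $\langle\bullet,\dots,\bullet\rangle_i$, with $k$ arguments. The record of a node of color $j$ is the join, with color $j$, of the records of its children.

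**Lemma 2.** *For each record $R\notin\{\varnothing,\bullet\}$ there are laws $P_{R,\varepsilon}$ with the following property. Fix a hypothesis, a tree and the numbers of points at its leaves, and suppose that the record is $R$. Then the law of the points, listed in leaf order and averaged over the random measure, is at total variation distance $o(1)$ from $P_{R,\varepsilon}$ as $\varepsilon\to0$.*

It therefore suffices to match the laws of the records. A *pair* $P=(P_0,P_1)$ consists of two probability laws on trees, each with a finite expected number of leaves. Let $\operatorname{size}(P)$ be the larger of these two expectations. Let $\operatorname{rec}_iP$ be the law of the record under hypothesis $i$ when the tree has law $P_i$. With $\|\cdot\|$ the $\ell^1$ norm, the *defect* of the pair is
$$\operatorname{def}(P)=\|\operatorname{rec}_0P-\operatorname{rec}_1P\|.$$
The next lemma is the main step.

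**Lemma 3.** *Let $J\ge2$ and $H\ge1$ be integers, and let $0<\nu\le10^{-4}/J$. There is a pair $P$ with $\operatorname{size}(P)\le1$ and*
$$\operatorname{def}(P)\le68\,\nu^2(2500\,\nu J)^{H-1}+2^{-J}.$$
*Both of its laws give probability $1/2$ to the tree that is a single leaf, and all their leaves lie at depths in $\{0,2,\dots,2H-2\}$.*

**Proof of the lower bound.** First let $H$ be finite. For small $p$, put
$$N=\Big\lfloor\frac{a_*}{20p}\Big\rfloor,\quad J=\lceil2\log_2N\rceil,\quad \nu=\frac{10^{-4}}J\Big(\frac{J^2}N\Big)^{1/(H+1)},\quad n=\Big\lfloor\frac{\nu N}6\Big\rfloor .$$
Then $n$ is of order $f_H(p)$, and $\nu N\ge10^{-4}\sqrt N$. The pair of Lemma 3 satisfies
$$N\operatorname{def}(P)\le68\cdot10^{-8}+1/N.\tag{2}$$

Under hypothesis $i$, draw $N$ independent trees from $P_i$ and join them with color $0$. Let $\mu$ be the generated measure divided by the number $N'$ of leaves. Markov's inequality gives $N'\le20N$ with probability at least $19/20$. Since $N'$ dominates a Binomial$(N,1/2)$ variable, $N'\ge N/3$ with probability $1-o(1)$ as $p\to0$.

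We check Assumption 1. On a leaf at depth $2g-1$ of the joined tree, set $\rho=\rho_g:=\rho_*\varepsilon^{2g-1}$. The list $\rho_1,\dots,\rho_H$ is deterministic and is the same under both hypotheses.

Consider two leaves whose last common ancestor has depth $h$. Their distance is at least $\varepsilon^h(|x_l-x_{l'}|-6\varepsilon)$, where $x_l$ and $x_{l'}$ are almost surely distinct positions drawn at that ancestor. Their values of $\rho$ are at most $\varepsilon^{h+1}$. Hence, with probability tending to one as $\varepsilon\to0$, no ball $B(x,\rho(x))$ meets a second leaf. If also $1\le N'\le20N$, Lemma 1 shows that $\mu$ satisfies Assumption 1 with dimension $d_i$, because each such ball has mass at least $a_*/N'\ge p$.

Given the measure, the Poisson sample consists of Poisson$(\nu N')$ independent points from $\mu$. It has at least $n$ points with probability $1-o(1)$. Let the observation be $n$ of these points, drawn at random without replacement, or a failure symbol if there are too few. By (2), Lemma 2 and dominated convergence, the two laws of the observation are within total variation distance $0.1$ once $p$, and then $\varepsilon$, are small enough.

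An estimator with error at most $1/3$ on the class would identify the hypothesis with error at most $1/3+1/20+o(1)<0.4$ under each hypothesis. That requires total variation distance at least $0.2$, a contradiction. Hence $n^*(p,H)>n$.

For unrestricted $\rho$, use the same construction with $H=\lceil\ln N\rceil$. The probability estimates above are uniform in $H$. Now $(J^2/N)^{1/(H+1)}\ge1/e$, so $n$ is of order $1/(pL)$. ∎

### 4.2. The upper bounds

Put $\gamma=2^{-\bar d-1}$. Let $\chi_\ell=-1$ for $\ell<d$ and $\chi_d=1$. Either algorithm is correct if $\chi_\ell V(\theta_\ell)>0$ for all $\ell\le d$.

**Lemma 4.** *Under Assumption 1, $\lambda(x,\cdot)$ is continuous and strictly increasing on $[0,\rho(x)]$. For $0<r\le\rho(x)$ and $\ell\le d$,*
$$\lambda(x,r/2)\ge\gamma\,\lambda(x,r),\qquad \chi_\ell\Big(\frac{\lambda(x,\theta_\ell r)}{\lambda(x,r)}-\frac12\Big)\ge\frac1{18\bar d}.$$

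**Lemma 5.** *For all $m\ge0$, $\alpha\in\{0,1\}$ and $w\ge0$,*
$$\sum_j|c_j^{\alpha,m}|\le12\cdot9^m,\qquad\int_0^\infty v\,\kappa_{1,m}(v)\,dv=\frac4{m+2},\qquad\int_0^w\kappa_{0,m}\ge\frac{1\wedge(m+1)w}{15}.$$

The number of probes exceeds $2s$ with probability $o(1)$, so we may treat the probes as a Poisson process of intensity $s\mu$. Given the centers, the contributions of different centers are then independent.

In this subsection $\nu=sp$. Call $X_i$ *crowded* if the ball of mass $p$ around it contains another center. Given $X_i$, this has probability at most $\nu$. If $X_i$ is not crowded, Lemma 4 shows that
$$\text{the open ball of radius }h_i\wedge\rho(X_i)\text{ around }X_i\text{ has mass at least }\gamma p.\tag{3}$$

**Algorithm A.** If $n\ge C/(pL)$ with $C$ large and $p$ small, then $\nu(m+1)\ge160\bar d/\gamma$. Assumption 1 remains true when $p$ is decreased, and the algorithm does not use $p$. We may therefore assume equality, so that $\nu\to0$.

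Condition on the centers. Let $w_i$ be $s$ times the mass of the open ball of radius $h_i$ around $X_i$, and let $q_i(w)=\inf\{r:s\lambda(X_i,r)\ge w\}$. The distances $r_{i,j}$ are distributed as the image under $q_i$ of a unit-rate Poisson process on $(0,w_i)$. The $(j+1)$st point of that process has density $e^{-w}w^j/j!$. Given its value $w$, the earlier points are distributed as $j$ independent uniform points of $(0,w)$. By (1), the contribution of center $i$ to $V(\theta)$ therefore has mean
$$\int_0^{w_i}\kappa_{1,m}(w)\Big(\mathbb P\big(q_i(uw)\le\theta q_i(w)\big)-\frac12\Big)dw,\tag{4}$$
where $u$ is uniform on $(0,1)$. Since $\kappa_{1,m}$ is a probability density, (4) lies in $[-1/2,1/2]$.

Suppose that $X_i$ is not crowded. Then $w_i\ge\gamma\nu$ by (3). For $w\le\gamma\nu$, the probability in (4) equals $\lambda(X_i,\theta r)/\lambda(X_i,r)$ with $r=q_i(w)\le\rho(X_i)$. By Lemma 5 and Markov's inequality, $\kappa_{1,m}$ gives mass at most $1/(40\bar d)$ to $(\gamma\nu,\infty)$. By Lemma 4, $\chi_\ell$ times (4) at $\theta=\theta_\ell$ is thus at least
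$$\frac{39}{40}\cdot\frac1{18\bar d}-\frac1{80\bar d}=\frac1{24\bar d}.$$

The fraction of crowded centers tends to zero in probability. So with probability $1-o(1)$, the conditional mean of $\chi_\ell V(\theta_\ell)$ is at least $s/(30\bar d)$ for every $\ell\le d$. The conditional variance is at most $36s\cdot81^m=O(n^{1.44})$. Chebyshev's inequality shows that the error probability tends to zero. ∎

**Algorithm B.** Take $n=\lceil Cf_H(p)\rceil$. We choose constants in the order $A_1,A_2,A,C,p_0$. Put $\Gamma_g=12\cdot9^{m_g}$. For fixed $C$, as $p\to0$, all $\nu_g$ tend to zero and $\Gamma_g^2=o(1/\nu)$. Also $\Gamma_H=12$.

Let $w_{i,g}$ be the conditional mean of $N_{i,g}$ given the centers. The identity $\mathbb P(\mathrm{Poisson}(w)>j)=\int_0^we^{-v}v^j/j!\,dv$ shows that $W_{i,g}$ has conditional mean
$$a_{i,g}=\int_0^{w_{i,g}}\kappa_{0,m_g}\in[0,1].$$
Put $a_g=\sum_ia_{i,g}$. By Lemma 5, the conditional second moment of $W_{i,g}$ is at most $\Gamma_g^2(1\wedge w_{i,g})\le15\Gamma_g^2a_{i,g}$. So $U_g$ and $V_g(\theta)$ have conditional variance at most $15\Gamma_g^2a_g$. By Chebyshev's inequality there is $A_1=A_1(\bar d,H)$ such that, with probability at least $0.9$, all $U_g$ and $V_g(\theta_\ell)$, $\ell\le d$, are within $a_g/(100\bar d)+A_1\Gamma_g^2$ of their conditional means. We have $T_H=A$, and $T_g\ge1/\nu$ for $g<H$. For $A$ large and $p$ small, these deviations are therefore at most
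$$\frac{a_g}{100\bar d}+\frac{T_g}{200\bar d}.\tag{5}$$

Let $n_g$ be the number of centers with $\rho(X_i)=\rho_g$. We claim that for some $A_2=A_2(\bar d,H)$, with probability at least $0.9-o(1)$,
$$n_g\le A_2(1+a_g/\nu_g)\quad\text{for all }g.\tag{6}$$
If $\mathbb En_g\le40H$, then $n_g\le400H^2$ except with probability $1/(10H)$. Otherwise $n_g\ge\mathbb En_g/2$ except with probability $1/(10H)$, by Chebyshev's inequality. By Markov's inequality, at most $\mathbb En_g/4$ of these centers are crowded, except with probability $4\nu$. At least $n_g/2$ of them are then uncrowded, and each of those has $a_{i,g}\ge\gamma\nu_g/15$ by (3) and Lemma 5. This proves (6).

Assume (5) and (6), and take $A\ge300A_2\bar dH$. If $U_g<T_g$, then $a_g\le2T_g$, and so
$$n_g\le\frac{3A_2T_g}{\nu_g}\le\frac{T_{g-1}}{100\bar dH}.\tag{7}$$
The inequality $s\ge T_0$ is equivalent to
$$s^{H+1}p^H\prod_{g<H}(m_g+1)\ge A^{H+1},$$
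which holds for large $C$. The thresholds decrease with $g$ and $\sum_gn_g=s$, so (7) cannot hold for every $g$. Hence the algorithm selects some $g$.

For this $g$, (5) gives $a_g\ge T_g/2$. Applying (7) to the larger indices shows that at most $T_g/(100\bar d)\le a_g/(50\bar d)$ centers have $\rho(X_i)<\rho_g$. Each of them has $a_{i,g}\le1$, and Lemma 4 applies at radius $h_i\wedge\rho_g$ to all other centers. The conditional mean of $\chi_\ell V_g(\theta_\ell)$ is thus at least
$$a_g\Big(\frac{49}{50}\cdot\frac1{18\bar d}-\frac1{100\bar d}\Big)>\frac{a_g}{25\bar d}.$$
The deviation (5) is at most $a_g/(50\bar d)$. So the algorithm is correct with probability at least $0.8-o(1)$. This completes the proof of Theorem 1. ∎

## 5. Conclusions

We determined the sample size needed to estimate a bounded dimension when balls follow a power law up to mass $p$. With one known scale, the nearest-neighbor order $1/p$ can be reduced to its square root. Each further scale removes part of this gain, and with arbitrary scales a single logarithm remains.

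Our hard instances have many components and widely separated scales. We do not know the corresponding rates for connected manifolds, or for a finite list of scales that is not given to the estimator. We have also not optimized the dependence on $\bar d$, which is exponential in our upper bounds.

## A. Proof of Lemma 1

Condition on $k$ distinct points $u_1,\dots,u_k$ of the sphere and on all $\xi_\alpha$ with $|\alpha|\ge k$. By polynomial interpolation, $(u_l+\Pi(u_l))_{l\le k}$ is a surjective affine function of the remaining coefficients. It therefore has a density, and so does $Q_{i,k}$.

The map $\psi=\mathrm{id}+\Pi$ changes distances in the unit ball by a factor in $[0.9,1.1]$, and it embeds the sphere smoothly. Fix a point $u$ of the sphere and a unit tangent vector $v$, and let $\zeta(t)=\psi(u\cos t+v\sin t)$. Then
$$|\zeta(t)-\zeta(0)|=t\,h(t),\qquad h(t)=\Big|\int_0^1\zeta'(yt)\,dy\Big|.$$
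We have $|h(0)-1|\le0.1$ and $|\zeta''|\le1.2$. On $[0,1/4]$ this gives $|h'|\le0.6$, $h\in[0.75,1.25]$ and $(th)'\ge0.6$. Points at angle at least $1/4$ from $u$ are mapped to distance more than $1/5$ from $\psi(u)$.

For $r\le1/5$, the preimage of $B(\psi(u),r)$ is therefore given in polar coordinates by $t\le r\,q(r,v)$, where $q\in[0.8,4/3]$ and $|\partial_rq|\le2$. With $d=d_i$ and $v$ uniform,
$$\eta(\psi(u),r)=\frac{\mathbb E_v\int_0^{q(r,v)}(\sin(ry)/r)^{d-1}\,dy}{\int_0^\pi\sin^{d-1}t\,dt}.$$
This expression is at least some $\eta_*>0$, and its logarithmic derivative in $r$ is bounded in absolute value by some $B_*$. Both constants depend only on $\bar d$. Take $\rho_*=(1/5)\wedge(b/B_*)$ and $a_*=\eta_*\rho_*^{\bar d}$. ∎

## B. Proof of Lemma 2

Let $P_{\bullet,\varepsilon}$ be the point mass at the origin. If $R$ has root color $j$ and children $R_1,\dots,R_k$, draw $(x_1,\dots,x_k)\sim Q_{j,k}$ and independent lists $Y_l\sim P_{R_l,\varepsilon}$. Let $P_{R,\varepsilon}$ be the law of the concatenation of the lists $x_l+\varepsilon Y_l$.

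We use induction on the tree. For a leaf with $k\ge2$ points under hypothesis $i$, both laws equal $Q_{i,k}$.

Now consider a node of color $j$, exactly $k$ of whose children receive points. The positions of these children have law $Q_{j,k}$ and are independent of the children's own samples. By induction, the sample of each child with at least two points can be replaced by a draw from $P_{R_l,\varepsilon}$ at a cost of $o(1)$.

A child with one point contributes $x_l+\varepsilon Y_l$ with $|Y_l|\le3$. Conditionally on these $Y_l$, replacing them by zero amounts to translating $(x_1,\dots,x_k)$ by a vector of length at most $3\varepsilon\sqrt k$. Since $Q_{j,k}$ has a density and translation is continuous in $L^1$, this also costs $o(1)$. The resulting law is $P_{R,\varepsilon}$. ∎

## C. Proof of Lemma 3

**Step 1: signed combinations.** Write $\varnothing$ also for the pair that always gives the empty tree, and identify a record with the point mass on it. A *combination* is an absolutely summable formal sum over pairs,
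$$F=\sum_{P\ne\varnothing}F(P)\,(P-\varnothing).$$
Its norm $\|F\|$ is the $\ell^1$ norm of all its coefficients, including that of $\varnothing$. Replacing each $F(P)$ by its positive or negative part defines $F^+$ and $F^-$, with $F=F^+-F^-$.

Below, $\phi$ stands for either size or def, and $\phi(F)=\sum_{P\neq\varnothing}|F(P)|\phi(P)$. Extend $\operatorname{rec}_i$ linearly. A pair $P$ produces a nonempty record with probability at most $\nu\operatorname{size}(P)$, so
$$\|\operatorname{rec}_0F\|\le2\nu\operatorname{size}(F),\qquad\|\operatorname{rec}_0F-\operatorname{rec}_1F\|\le\operatorname{def}(F).\tag{8}$$

Pairs are joined by joining independent trees in each coordinate. Both size and defect are subadditive under joins and convex under mixtures. Extend joins multilinearly to combinations and to signed measures on records. Joins commute with each $\operatorname{rec}_i$, and the norm of a join is at most the product of the norms of its arguments.

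Write $\langle F^j\rangle_i$ for the join of $j$ copies of $F$. For either kind of argument put
$$R_i(F)=\sum_{j\ge2}\frac{\langle F^j\rangle_i}{j!}.$$
If $F$ is a combination then so is $R_i(F)$, since its coefficients sum to zero. Bounding the series term by term gives
$$\|R_i(F)\|\le e^{\|F\|}-1,\qquad\phi(R_i(F))\le(e^{\|F\|}-1)\,\phi(F).\tag{9}$$
For signed measures $Z,Z'$ of norm at most $u$, telescoping gives
$$\|R_i(Z)-R_i(Z')\|\le(e^u-1)\|Z-Z'\|.\tag{10}$$

Joins ignore empty arguments. Hence the join of a Poisson$(t)$ number of independent records with law $Y$ has law
$$e^{-t}\sum_{j\ge0}\frac{t^j\langle Y^j\rangle_i}{j!}=\sum_{j\ge0}\frac{t^j\langle(Y-\varnothing)^j\rangle_i}{j!}.\tag{11}$$
Put $z=\nu(\bullet-\varnothing)$, and note that $\langle z\rangle_i=z$. By (11), the record of a leaf under hypothesis $i$ has law
$$\varnothing+z+R_i(z).\tag{12}$$
We will cancel $R_0(z)-R_1(z)$ by constructing a combination of small norm whose record is close to $z$.

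**Step 2: reducing the norm.** Let $K=1/(12\nu J)\ge833$. Let $t_1,\dots,t_J$ be the extremal points of the Chebyshev polynomial of degree $J-1$, transported to $[K,KJ^2]$. Let $\omega_l$ be their Lagrange weights for evaluation at $0$. The weights alternate in sign, so $\sum_l|\omega_l|$ is the absolute value of the transported polynomial at $0$. Thus
$$\sum_l\omega_lt_l^{j-1}=\mathbb I_{\{j=1\}}\quad(1\le j\le J),\qquad\sum_l|\omega_l|=\cosh\Big((J-1)\ln\frac{J+1}{J-1}\Big)<4.\tag{13}$$

Let $P^{[t]}$ be the pair obtained by joining, with color $0$, a Poisson$(t)$ number of independent copies of $P$. Then $\phi(P^{[t]})\le t\phi(P)$. For $F$ with $\operatorname{size}(F)\le2$, define
$$\mathcal CF=\sum_{P\ne\varnothing}F(P)\operatorname{size}(P)\sum_l\frac{\omega_l}{t_l}\Big(P^{[t_l/\operatorname{size}(P)]}-\varnothing\Big).$$
We claim that
$$\phi(\mathcal CF)\le4\phi(F),\qquad\|\mathcal CF\|\le\frac{16}K,\qquad\|\operatorname{rec}_0\mathcal CF-\langle\operatorname{rec}_0F\rangle_0\|\le2^{-J}.\tag{14}$$
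The first two bounds follow from (13) and $t_l\ge K$. For the third, put $W_P=(\operatorname{rec}_0P-\varnothing)/\operatorname{size}(P)$, so that $\|W_P\|\le2\nu$. By (11),
$$\operatorname{rec}_0\mathcal CF=\sum_{P\neq\varnothing}F(P)\operatorname{size}(P)\sum_{j\ge1}\Big(\sum_l\omega_lt_l^{j-1}\Big)\frac{\langle W_P^j\rangle_0}{j!}.$$
The terms with $j=1$ add up to $\langle\operatorname{rec}_0F\rangle_0$, and those with $2\le j\le J$ vanish. Since $2\nu KJ^2=J/6$, the remaining terms have total norm at most
$$\frac8{KJ^2}\sum_{j>J}\frac{(J/6)^j}{j!}\le\sum_{j>J}(e/6)^j\le2^{-J}.$$

**Step 3: the recursion.** Start from $F_0=0$. Given $F=F_{g-1}$ with $\operatorname{size}(F)\le2$, put
$$S=\mathcal CF,\qquad G=R_0(S)-R_1(S).$$
Let $\beta=68/K=816\nu J<1/10$. Since $e^{16/K}-1\le17/K$, (9) and (14) give
$$\|G\|\le\frac{34}K<1,\qquad\phi(R_i(S))\le\beta\phi(F),\qquad\phi(G^+)+\phi(G^-)\le2\beta\phi(F).\tag{15}$$
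In particular, $\varnothing+G^+$ and $\varnothing+G^-$ are probability distributions on pairs. Define a new pair $P^{(g)}$ as follows.

- Under $P^{(g)}_0$, return a leaf with probability $1/2$. Otherwise draw a pair from $\varnothing+G^-$ and return a tree from its coordinate $0$.
- Under $P^{(g)}_1$, return a leaf with probability $1/2$. Otherwise draw a pair from $\varnothing+G^+$ and return a tree from its coordinate $1$.

Finally, set
$$F_g=2(P^{(g)}-\varnothing)-G^--R_0(S).$$
By (15), $\operatorname{size}(P^{(g)})\le\frac12+2\beta\le1$ and $\operatorname{size}(F_g)\le1+10\beta\le2$, so the recursion can continue.

Each of $\mathcal C$ and $R_i$ increases the depth of every leaf by one. By induction, all leaves occurring in $P^{(g)}$ and $F_g$ have depths in $\{0,2,\dots,2g-2\}$. The leaves occurring in $G$ have depth at least two, so the single leaf has probability exactly $1/2$.

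**Step 4: the defect.** Let $Z=\operatorname{rec}_0S$ and $E_i=R_i(z)-R_i(Z)$. By (8) and (14), $\|Z\|\le16\nu$. Also $\|z\|=2\nu$, so (10) gives
$$\|E_i\|\le17\nu\|Z-z\|.$$
By (12),
$$\begin{aligned}
2\operatorname{rec}_0P^{(g)}&=2\varnothing+z+R_0(z)+\operatorname{rec}_0G^-,\\
2\operatorname{rec}_1P^{(g)}&=2\varnothing+z+R_1(z)+\operatorname{rec}_1G^+.
\end{aligned}$$
Since $\operatorname{rec}_0R_i(S)=R_i(Z)$, it follows that
$$\begin{aligned}
\operatorname{rec}_0F_g-z&=E_0,\\
2\big(\operatorname{rec}_0P^{(g)}-\operatorname{rec}_1P^{(g)}\big)&=E_0-E_1+\operatorname{rec}_0G^+-\operatorname{rec}_1G^+.
\end{aligned}$$
Let $\Delta_g$ be the largest of $\|\operatorname{rec}_0F_g-z\|$, $\operatorname{def}(P^{(g)})$ and $\operatorname{def}(F_g)$. The last two identities, together with (8) and (15), give
$$\Delta_g\le34\nu\|Z-z\|+3\beta\operatorname{def}(F_{g-1}).$$

For $g=1$ we have $Z=0$, so $\Delta_1\le68\nu^2$. For $g\ge2$, (14) and $\langle z\rangle_0=z$ give $\|Z-z\|\le\Delta_{g-1}+2^{-J}$. Since $34\nu+3\beta\le2500\nu J\le1/4$,
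$$\Delta_g\le2500\,\nu J\,(\Delta_{g-1}+2^{-J}).$$
Iterating yields $\Delta_H\le68\nu^2(2500\nu J)^{H-1}+2^{-J}$. Take $P=P^{(H)}$. ∎

## D. Proof of Lemma 4

For $0<r\le\rho(x)$, Assumption 1 gives $|r\,\partial_r\ln\lambda(x,r)-d|\le1/4$. Integration yields, for $0<\theta\le1$,
$$\theta^{d+1/4}\le\frac{\lambda(x,\theta r)}{\lambda(x,r)}\le\theta^{d-1/4}.$$
This proves continuity, strict monotonicity and the bound at $r/2$. At $\theta=\theta_d$ the ratio is at least
$$\tfrac12\,2^{1/(4d+2)}\ge\frac12+\frac{\ln2}{12d}\ge\frac12+\frac1{18d}.$$
At $\theta=\theta_\ell$ with $\ell<d$, it is at most $\frac12\,2^{-1/(4d-2)}\le\frac12-\frac1{16d}$. Here we used $2^{-y}\le1-y/2$ on $[0,1]$. ∎

## E. Proof of Lemma 5

We use the standard Laguerre identities
$$\mathcal L_m^{(a+1)}=\sum_{k=0}^m\mathcal L_k^{(a)},\qquad\int_0^\infty w^ae^{-w}\mathcal L_k^{(a)}\mathcal L_l^{(a)}\,dw=\frac{(k+a)!}{k!}\,\mathbb I_{\{k=l\}}.$$
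Write $\mathcal L=\mathcal L_m^{(3)}$. Expanding it in the bases with $a=2$, $1$ and $0$ gives, respectively,
$$\begin{aligned}
\int_0^\infty w^2e^{-w}\mathcal L^2\,dw&=\sum_{k=0}^m(k+1)(k+2)=\frac{(m+1)(m+2)(m+3)}3,\\
Z_1&=\sum_{k=0}^m(m-k+1)^2(k+1)=\frac{(m+1)(m+2)^2(m+3)}{12},\\
Z_0&=\sum_{k=0}^m\binom{m-k+2}2^2\le\binom{m+2}2\binom{m+3}3.
\end{aligned}$$
The first two lines show that $\kappa_{1,m}$ has mean $4/(m+2)$.

Since $\mathcal L(0)=\binom{m+3}3$, the third line gives $\kappa_{0,m}(0)\ge(m+3)/3$. For $w\le1/(m+1)$, the terms of $\mathcal L(w)$ alternate in sign and shrink by a factor of at least four, so $\mathcal L(w)\ge\frac34\mathcal L(0)$. On this interval,
$$\kappa_{0,m}(w)\ge\frac9{16e}\cdot\frac{m+3}3\ge\frac{m+1}{15},$$
which proves the bound on $\int_0^w\kappa_{0,m}$.

Finally, the coefficients of $\mathcal L^2$ alternate in sign, so
$$\sum_j|c_j^{\alpha,m}|=\frac1{Z_\alpha}\int_0^\infty w^\alpha e^{-w}\mathcal L(-w)^2\,dw.$$
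For $k,l\le m$ we have $(k+l+\alpha)!/(k!\,l!)\le(2m+1)^\alpha2^{k+l}$. Also $Z_\alpha\ge(2m+1)^\alpha$. The sum is therefore at most
$$\Big(\sum_{k=0}^m\binom{m+3}{k+3}2^k\Big)^2\le\Big(\frac{3^{m+3}}8\Big)^2\le12\cdot9^m.\qquad∎$$
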